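# Optimal Transport with Symmetric Costs and Arbitrary Measures Is Equivalent to Group Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit reduction accelerates optimal transport when the cost and both measures are invariant under a finite group $G$. We determine how much acceleration survives when the measures are arbitrary. For any fixed power of an invariant metric, computing a $(1+\varepsilon)$-approximate plan with a dual certificate has the same complexity exponent as computing the product set $XY$ of two subsets of $G$, that is, Boolean convolution. This holds for every family of finite groups.

With $m$ source orbits and $n$ target orbits, we obtain the optimal running time $(mn|G|)^{1+o(1)}$ for abelian groups and their extensions of bounded index, and for every group when there are sufficiently many orbits. The plan is explicit and sparse. For general groups, $|G|$ is replaced by $|G|^{\omega/2}$, where $\omega$ is the matrix multiplication exponent. Lowering this exponent would make Boolean matrix multiplication polynomially faster than ordinary matrix multiplication.

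## 1. Introduction

Optimal transport (OT) between measures on $N$ points is a flow problem with up to $N^2$ arcs. It can be solved in time $N^{2+o(1)}$ (Chen et al., 2022), so substantially faster algorithms must exploit structure in the cost.

Symmetry is one such structure. Takeda et al. (2024) reduced cyclically symmetric OT to a smaller problem, and Zhang et al. (2026) extended the reduction to free actions of arbitrary finite groups. These reductions need invariant *measures*, which real data rarely provide. Zhang et al. ask what happens when this invariance fails. Averaging the measures gives no relative guarantee: any two measures on the same orbit have the same average.

Existing methods for arbitrary measures have other limitations. Convolution accelerates Sinkhorn iterations (Solomon et al., 2015), but the standard guarantee is an additive error $\varepsilon\|C\|_\infty$ (Altschuler et al., 2017), which can greatly exceed the transport cost. The subquadratic algorithm of Beretta & Rubinstein (2024) for general metrics is also additive. Fast algorithms on the circle require a Monge cost (Delon et al., 2010). We know of no earlier almost-linear $(1+\varepsilon)$-approximation even for general circulant metrics.

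Our contributions are as follows.

**The full speedup without symmetric measures.** We reduce approximate OT to polylogarithmically many Boolean convolutions and sparse flow problems. For cyclic, dihedral and many other groups, the time is almost linear in the number of independent cost entries. The result covers $W_1$, $W_2$ and every fixed Wasserstein order.

**A converse for every group.** An approximate solver that supplies a dual certificate can compute Boolean convolutions *exactly*, with arbitrarily small polynomial overhead. The cost of non-commutativity in OT is therefore exactly its cost in convolution.

The closest reduction we know is that of Beretta et al. (2025), from high-dimensional $W_1$ to approximate closest pair. It loses a constant factor in the exponent saved, whereas ours preserves the exponent. Liu (2024) proved a related equivalence between dynamic approximate matching and approximate online matrix–vector multiplication.

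We use three established ideas: improving a crude transport approximation iteratively (Sherman, 2017), solving sampled constraints exactly (Clarkson, 1995; Assadi, 2024), and routing flow through auxiliary vertices (Andoni & Zhang, 2023). The main new step is a way to sample the violated constraints using only convolutions.

## 2. Preliminaries

### 2.1. LOT: Linear Optimal Transport

Let $p,q$ be probability vectors on disjoint index sets $S,T$, and put $N=|S|+|T|$. Zero masses are allowed. A *plan* is a nonnegative matrix $P$ with marginals $p,q$. LOT minimizes $\langle C,P\rangle$ over plans. Its dual maximizes

$$
\operatorname{Val}(f)=\sum_{i\in S}p_if_i-\sum_{j\in T}q_jf_j
\quad\text{subject to}\quad f_i-f_j\le C_{ij}.
$$

An **$\varepsilon$-solution** consists of a plan $P$, listed by its nonzero entries, and a feasible potential $f$, such that

$$
\langle C,P\rangle\le(1+\varepsilon)\operatorname{Val}(f).
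$$

By weak duality, both are within a factor $1+\varepsilon$ of optimal.

Costs are nonnegative integers bounded by $N^{O(1)}$, and masses have a common denominator $N^{O(1)}$. Randomized algorithms succeed *with high probability*, meaning probability at least $1-N^{-c}$ for any prescribed constant $c$.

### 2.2. Group Actions and Product Sets

Suppose $G$ acts freely on $S$ and $T$, with $m$ and $n$ orbits. We use coordinates $S=G\times[m]$ and $T=G\times[n]$, and assume that group operations take polylogarithmic time. An invariant cost has the form

$$
C_{(g,a),(h,b)}=c_{ab}(g^{-1}h).
$$

It is given as a table of $mn|G|$ numbers. A non-free action is covered by replacing each orbit with a copy of $G$ and splitting the masses, so that $N=(m+n)|G|$.

An **orbital** is an orbit of pairs, $\{((g,a),(gs,b)):g\in G\}$. *Every orbital is a matching.* An **invariant relation** is a union of orbitals, viewed as a bipartite graph.

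A **neighborhood query** takes an invariant relation and a vertex set, and returns all neighbors of that set. It amounts to $O(mn)$ product sets

$$
XY=\{xy:x\in X,\ y\in Y\},\qquad X,Y\subseteq G.
$$

### 2.3. Known Results

**(F1)** A minimum-cost flow on $M$ arcs with polynomially bounded integer data can be computed with high probability in time $M^{1+o(1)}$ (Chen et al., 2022). Optimal integer potentials follow within this time from shortest paths in the residual graph (Bernstein et al., 2022).

**(F2)** Let $Z_o$ be independent, centered $N_1\times N_2$ random matrices. Suppose that each $\|Z_o\|$, as well as $\|\sum\mathbb EZ_oZ_o^\top\|$ and $\|\sum\mathbb EZ_o^\top Z_o\|$, is at most $1/\kappa$. For $0<\eta\le1$, the matrix Bernstein inequality (Tropp, 2012) gives

$$
\Pr\Big(\Big\|\sum Z_o\Big\|\ge\eta\Big)\le(N_1+N_2)\exp(-3\kappa\eta^2/8).
$$

**(F3)** A matrix product with dimensions $s,s,\lfloor s^{0.31}\rfloor$, in any order, takes $s^{2+o(1)}$ operations (Le Gall & Urrutia, 2018).

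**(F4)** For every $\delta>0$, the Fourier transform of a finite group $G$ has a linear circuit over $\mathbb C$ of size $O_\delta(|G|^{\omega/2+\delta})$ (Umans, 2019). By transposition, so does its inverse.

**(F5)** The symmetric group $G$ on $k(k+1)/2$ letters has three explicit subgroups $H_1,H_2,H_3$, each of order $1!\,2!\cdots k!=|G|^{1/2-o(1)}$, such that $h_1h_2h_3=1$ with $h_i\in H_i$ forces $h_1=h_2=h_3=1$ (Cohn & Umans, 2003).

## 3. SC-LOT: LOT with Symmetric Costs

### 3.1. Equivalence with Group Convolution

**Assumption 3.1.** The cost $C$ is $G$-invariant. There is a fixed $z\ge1$ such that, whenever a path $e_1,\dots,e_k$ in the complete bipartite graph joins $i\in S$ to $j\in T$,

$$
C_{ij}\le k^z\max_l C_{e_l}. \tag{1}
$$

We call the resulting problem SC-LOT. Nothing is assumed about $p$ or $q$. The triangle inequality gives (1) for $C=d^z$, even if sources and targets share locations. After increasing $z$, it also holds for every cost within a constant factor of such a power.

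**Theorem 3.2.** *Let $G$ be any finite group and let $0<\varepsilon\le1/12$.*

*(a) If a neighborhood query takes time $t_{\rm nb}\ge mn|G|$, then an $\varepsilon$-solution of SC-LOT can be computed with high probability in time*

$$
\big(t_{\rm nb}+N^{1+o(1)}\big)\,(\varepsilon^{-1}\log N)^{O(1)}.
$$

*The plan has $N(\varepsilon^{-1}\log N)^{O(1)}$ nonzero entries.*

*(b) Conversely, any product set in $G$ can be computed exactly from*

$$
O\big(\varepsilon^{-1}|G|^{2/\log_2(1/(6\varepsilon))}\log(2|G|)\big)
$$

*$\varepsilon$-solutions of instances with $m=n=1$ and costs in $\{1,2\}$. The additional time is nearly linear in the total size of these instances and solutions.*

Part (a) is established in Section 4, and part (b) in Appendix A.5.

For a family of groups, let the *transport exponent* be the infimum of all $\beta$ such that, for every fixed $\varepsilon$, instances with $m=n=1$ can be solved in time $O_\varepsilon(|G|^\beta)$. Letting $\varepsilon\to0$ in (b) shows that **the transport exponent equals the exponent of computing product sets**. In particular, it does not depend on $z$.

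### 3.2. Running Times

**Corollary 3.3.** *Up to a factor $N^{o(1)}\varepsilon^{-O(1)}$, an $\varepsilon$-solution can be computed within the following bounds.*

| Group | Time |
|---|---|
| $G$ has an abelian subgroup of index $k$, given as a product of cyclic groups | $k\,mn\lvert G\rvert$ |
| Any $G$ with $\lvert G\rvert\le\min(m,n)^{0.31}$ | $mn\lvert G\rvert$ |
| Any $G$, for any fixed $\delta>0$ | $mn\lvert G\rvert^{\omega/2+\delta}$ |

*The last bound counts complex arithmetic operations and uses a circuit depending only on $G$ and $\delta$.*

The proof is in Appendix A.6. By Jordan's theorem, finite subgroups of $O(d)$ have abelian subgroups of bounded index when $d$ is fixed. The first row therefore covers all the cyclic, dihedral and polyhedral groups used by Zhang et al., acting on arbitrary metric spaces.

**Remark.** The cost may also be only approximately symmetric. If $C\le C'\le(1+\delta)C$ entrywise, an $\varepsilon$-solution for $C$ certifies a ratio $(1+\delta)(1+\varepsilon)$ for $C'$.

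## 4. Fast Algorithms for SC-LOT

The algorithm has three stages: (i) build a sparse network that limits how badly any dual constraint can be violated; (ii) sample the violated constraints by orbitals; and (iii) solve the sampled problem and average its potential into the current one. The last two stages are repeated.

We may assume $\varepsilon\ge1/N$, since otherwise (F1) solves the dense problem within the claimed time.

### 4.1. Cluster Decomposition and the Hub Network

We implement the random-shift decomposition of Linial & Saks (1993) and Miller et al. (2013) by neighborhood queries. The proof is in Appendix A.1.

**Lemma 4.1.** *For an invariant relation $\Gamma$, $O(\log^3N)$ queries produce $K=O(\log N)$ families of vertex sets, called clusters, such that with high probability:*

*(i) within a family, the clusters are disjoint and no edge of $\Gamma$ joins two of them;*

*(ii) any two vertices of a cluster have distance at most $L=O(\log N)$ in $\Gamma$;*

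*(iii) each edge of $\Gamma$ lies inside a cluster of some family.*

Apply the lemma to $\Gamma_r=\{e:C_e\le r\}$ for $r=0,1,2,4,\dots$, stopping once $r\ge\max C$. Let $\alpha$ be the least power of two that is at least $L^z$.

For each cluster $Q$ at scale $r$, add a **hub**. It has an incoming arc of cost $0$ from each source in $Q$, and an outgoing arc of cost $\alpha r$ to each target in $Q$. Arcs are uncapacitated. By (iii), every source can reach every target. By (ii) and (1), a hub route from $i$ to $j$ costs at least $C_{ij}$.

Call a potential on the points and hubs **admissible** if it satisfies the dual constraints of these arcs:

$$
f_i\le f_Q\le f_j+\alpha r\qquad(i\in Q\cap S,\ j\in Q\cap T).
$$

Admissible potentials form a convex set. They satisfy $f_i\le f_j$ whenever $C_{ij}=0$.

For a pair $e=(i,j)$ of positive cost, let $r(e)$ be the scale with $C_e\le r(e)<2C_e$. Define its **violation** by

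$$
\ell_e(f)=\frac{f_i-f_j-C_e}{r(e)}.
$$

By (iii), $\ell_e(f)\le\alpha$ for every admissible $f$.

Now fix one family at a scale $r>0$. For sources and targets in a cluster $Q$ of that family, set

$$
x_i(f)=\frac{f_Q-f_i}{r}\ge0,\qquad
y_j(f)=\frac{f_j+\alpha r-f_Q}{r}\ge0.
$$

If $r(e)=r$ and both endpoints of $e$ are covered by the family, then (i) puts them in the same cluster. Hence

$$
\ell_e(f)=\alpha-x_i(f)-y_j(f)-C_e/r. \tag{2}
$$

The cluster does not appear explicitly in (2). This allows one convolution to process all clusters of the family together.

### 4.2. Orbital Sampling

Sampling individual pairs destroys invariance, so the sample could not be recovered by convolution. We sample whole orbitals instead. The analysis follows the matrix-concentration proof of the Alon–Roichman theorem (Alon & Roichman, 1994; Landau & Russell, 2004), and is given in Appendix A.2.

**Lemma 4.2.** *Let $E=\Gamma\cap(A\times B)$, where $\Gamma$ is invariant and $A\subseteq S$, $B\subseteq T$ are arbitrary. For $0<\eta\le1$, $O(\eta^{-2}\log^4N)$ queries produce a set $F\subseteq E$ of size $O(N\eta^{-2}\log^3N)$ such that, with high probability, every rectangle $X\times Y$ disjoint from $F$ contains at most $\eta|E|$ edges of $E$.*

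### 4.3. Averaging and Solution Reconstruction

Choose a power $\theta$ of $1/2$ with

$$
\theta\ln(221N^2\alpha/\theta)\le\varepsilon/2,
\qquad 1/\theta=O(\varepsilon^{-1}\log N).
$$

Put $\tau=\theta/\alpha$ and $\eta=\tau^2/(440K)$.

Given an admissible $f$, a **type** consists of a positive scale $r$, a family at that scale, and multiples $\bar c\in(0,1]$ and $\bar x,\bar y\in[0,\alpha]$ of $\theta$. Its graph contains the pairs $e=(i,j)$ whose endpoints are covered by the family and which satisfy

$$
r(e)=r,\qquad C_e/r\in(\bar c-\theta,\bar c],
$$

$$
x_i(f)\in[\bar x,\bar x+\theta),\qquad y_j(f)\in[\bar y,\bar y+\theta).
$$

The first line defines an invariant relation and the second defines a rectangle. Thus Lemma 4.2 applies to every type graph.

**Algorithm.**

1. Solve the flow problem on the hub network. Let $f$ be an optimal potential.
2. Repeat $R=4/\tau^2$ times:
   - Apply Lemma 4.2 to every type graph of $f$.
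   - Add the sampled pairs to the hub network as arcs with their true costs.
   - Solve this flow problem, obtaining an optimal potential $f'$.
   - Replace $f$ by $(1-\tau)f+\tau f'$.
3. Take the cheapest flow found. At each hub, pair incoming with outgoing mass greedily to obtain a plan $P$.
4. Return $P$ and the restriction of $f/(1+\varepsilon)$ to $S\cup T$.

Progress is measured by

$$
\Psi(f)=\sum_{e:\,C_e>0}\exp(\ell_e(f)/\theta),
$$

which the algorithm never needs to evaluate. The next two statements are proved in Appendices A.3 and A.4. Both assume that the conclusions of Lemmas 4.1 and 4.2 hold at every call.

**Lemma 4.3.** *In each round,*

$$
\Psi\big((1-\tau)f+\tau f'\big)\le(1-\tau/4)\Psi(f)+55N^2.
$$

**Proposition 4.4.** *The algorithm returns an $\varepsilon$-solution.*

### 4.4. Total Computational Complexity Analysis

Up to powers of $\log N$, there are $\varepsilon^{-2}$ rounds, $\varepsilon^{-3}$ types per round, and $\varepsilon^{-4}$ queries per type. Preparing a query takes time nearly linear in $mn|G|$.

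Each network has $N(\varepsilon^{-1}\log N)^{O(1)}$ arcs and is solved by (F1). Greedy pairing creates at most one nonzero entry per arc. Since $\tau$ is a power of $1/2$, the averaged potentials can be stored exactly with $O(R\log N)$ bits each.

Each call uses fresh randomness, and there are polynomially many calls. A union bound and Proposition 4.4 prove Theorem 3.2(a).

### 4.5. Unknown Groups

Zhang et al. identify orbits by sorting every row of $C$. When there are no ties, a small sample of rows recovers the entire action.

**Proposition 4.5.** *Suppose $C$ is invariant under an unknown free action, rows in different orbits have different multisets of entries, and no row or column has a repeated entry. Given entry access to $C$, the representation in Section 2.2 can be constructed with high probability in time $mn|G|(\log N)^{O(1)}$.*

The proof is in Appendix A.7.

## 5. Lower Bounds

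The first two rows of Corollary 3.3, with bounded $k$, are optimal up to subpolynomial factors.

**Proposition 5.1.** *For every $G,m,n$, an algorithm that returns a $1/10$-solution with probability at least $2/3$ must read $\Omega(mn|G|)$ cost entries in the worst case, even for uniform measures.*

The exponent in the third row is tied to matrix multiplication.

**Corollary 5.2.** *If the symmetric groups have transport exponent $\beta$, then $s\times s$ Boolean matrices can be multiplied in randomized time $O(s^{2\beta+\delta})$ for every $\delta>0$.*

Both proofs are in Appendix A.8. In particular, almost-linear certified transport for all finite groups would give almost-quadratic Boolean matrix multiplication.

## 6. Discussions

Three limitations remain. (1) The algorithm is theoretical. Its dependence on $\varepsilon$ is large, and it relies on almost-linear flow solvers. (2) The lower bounds use the dual certificate, so estimating only the value, or finding an uncertified plan, might be easier. (3) Some condition like (1) is needed by our method. Without it, a multiplicative approximation must decide whether a zero-cost perfect matching exists.

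## 7. Conclusion

Symmetry of the cost alone accelerates approximate optimal transport. For abelian groups, their extensions of bounded index, and arbitrary groups with many orbits, the gain is the full factor $|G|$, up to subpolynomial terms. For every family of groups, the exponent of certified transport is that of Boolean group convolution.

## A. Proofs

### A.1. Proof of Lemma 4.1

*Construction.* Give each vertex $c$ an independent nonnegative integer shift $\delta_c$ with $\Pr(\delta_c\ge k)=2^{-k}$. With high probability, the largest shift is $D=O(\log N)$. Define

$$
t(v)=\min_c\big(\operatorname{dist}_\Gamma(c,v)-\delta_c\big)\in[-D,0],
$$

and let $M(v)$ be the set of minimizers. Give $v$ the label $c$ if $M(v)=\{c\}$. The cluster $Q_c$ consists of the vertices that, together with all their neighbors, have label $c$.

Property (i) is immediate. A vertex labeled $c$ is within distance $\delta_c\le D$ of $c$, which gives (ii).

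*Covering an edge.* Let $v$ be an endpoint of the edge, and fix $c$ in its component. Conditional on all other shifts, the event $c\in M(v)$ has the form $\delta_c\ge k$ for an integer $k$. If $\delta_c\ge k+5$, then $c$ beats every competitor at $v$ by at least five. This event has at least $1/32$ times the probability of the former.

These stronger events are disjoint for different $c$, and $M(v)$ is nonempty. So with probability at least $1/32$, some center wins by five. That center is then the unique minimizer at every vertex within distance two of $v$, and both endpoints belong to its cluster. Taking $O(\log N)$ independent families gives (iii).

*Implementation.* Compute the sets $V_t=\{v:t(v)=t\}$ in increasing order of $t$. The set $V_t$ consists of the previously unassigned vertices that have $-\delta_v=t$ or a neighbor in $V_{t-1}$. For such a vertex, $M(v)$ is the union of the sets $M(w)$ over these neighbors, together with $v$ if $-\delta_v=t$.

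For each bit position and bit value, record whether $M(v)$ contains a center whose name has that bit value. The recurrence updates these records with $O(\log N)$ queries per level. They determine whether $M(v)$ is a singleton and, if so, its name. Another $O(\log N)$ queries identify the vertices with an unlabeled or differently labeled neighbor. Each family therefore takes $O(\log^2N)$ queries. ∎

### A.2. Proof of Lemma 4.2

Let $\kappa$ be an integer that is a sufficiently large constant times $\eta^{-2}\log N$. Assign each orbital $o$ an independent uniform priority $\xi_o\in[0,1]$.

Write $d_v$ for the degree in $E$, ignoring isolated vertices. Let $\rho_v$ be the least power of two that is at least $\min(1,\kappa/d_v)$. For $e=(i,j)$, put $\rho_e=\max(\rho_i,\rho_j)$. Let $F_0$ contain the edges $e\in E$ whose orbital has priority at most $\rho_e$. The degrees are used only in the analysis.

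*The sample meets every heavy rectangle.* Define a matrix $Z_o$, supported on $o\cap E$, by

$$
(Z_o)_{ij}=\frac{\mathbf 1[\xi_o\le\rho_{ij}]/\rho_{ij}-1}{\sqrt{d_id_j}}.
$$

These matrices are independent and centered. An entry with $\rho_{ij}=1$ vanishes. For all other entries, $\rho_{ij}\ge\kappa/\min(d_i,d_j)$, so the absolute value is at most $1/\kappa$.

Since an orbital is a matching, $\|Z_o\|\le1/\kappa$ and $Z_oZ_o^\top$ is diagonal. Moreover,

$$
\Big(\sum_o\mathbb EZ_oZ_o^\top\Big)_{ii}
\le\sum_{j:\,ij\in E,\ \rho_{ij}<1}\frac1{\rho_{ij}d_id_j}
\le\frac1\kappa.
$$

The same holds for columns. By (F2), $Z=\sum_o Z_o$ has norm at most $\eta$ with high probability.

Suppose $X\times Y$ misses $F_0$. Put $u_i=\sqrt{d_i}\,\mathbf 1_X(i)$ and $v_j=\sqrt{d_j}\,\mathbf 1_Y(j)$. Then

$$
|E\cap(X\times Y)|=-u^\top Zv\le\eta\|u\|\|v\|\le\eta|E|.
$$

*The sample can be listed.* For each power of two $\rho\in[1/N,1]$, let $\Gamma^\rho$ consist of the orbitals of $\Gamma$ with priority at most $\rho$. This relation is invariant.

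Distinct edges at a vertex belong to distinct orbitals. The degree of $v$ in $\Gamma^{\rho_v}\cap(A\times B)$ is therefore binomial with mean at most $2\kappa$. With high probability, it is at most $4\kappa$ for every $v$.

We use standard witness isolation (see Alon & Naor, 1996). Sample $B'\subseteq B$ at rate $1/(4\kappa)$. For each bit position, query in $\Gamma^\rho$ the elements of $B'$ whose names have a one in that position. A source with exactly one neighbor in $B'$ reads off that neighbor's name. Check each proposed pair directly, and keep it if it belongs to $E$.

At a source of degree at most $4\kappa$, any given edge is isolated with probability $\Omega(1/\kappa)$. Repeat $O(\kappa\log N)$ times for every $\rho$, and also with the two sides exchanged. With high probability, the resulting set $F\subseteq E$ contains $F_0$.

There are $O(\kappa\log^2N)$ trials. Each uses $O(\log N)$ queries and keeps at most $N$ edges. ∎

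### A.3. Proof of Lemma 4.3

Call a positive-cost pair **bad** if $\ell_e(f')>2\theta$.

*Few edges of each type are bad.* Fix a type graph $E$, with cost parameter $\bar c$ and sample $F$. Using the family of this type, write $x_i'=x_i(f')$ and $y_j'=y_j(f')$. These numbers are nonnegative because $f'$ is admissible.

For each multiple $s\in[0,\alpha]$ of $\theta$, consider the rectangle

$$
\mathcal R_s=\{i:x_i'\le s\}\times\{j:y_j'<\alpha-\bar c-s\}.
$$

By (2), every edge of $E\cap\mathcal R_s$ has positive violation under $f'$. Edges of $F$ are arcs of the solved network, so their violations are nonpositive. Hence $\mathcal R_s$ misses $F$ and contains at most $\eta|E|$ edges of $E$.

A bad edge of $E$ satisfies $x_i'+y_j'<\alpha-\bar c-\theta$. It therefore lies in $\mathcal R_s$ for $s=\theta\lceil x_i'/\theta\rceil$. There are at most $2/\tau$ rectangles, so at most a fraction $2\eta/\tau$ of $E$ is bad.

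*Summing over types.* Give $e$ the weight $w_e=\exp(\ell_e(f)/\theta)$. Call it **heavy** if $\ell_e(f)\ge3\theta$.

By Lemma 4.1(iii) and (2), every heavy edge belongs to a type graph. Every edge belongs to at most $K$ type graphs, one for each family at its scale. Within a type graph, (2) shows that weights differ by a factor at most $\exp(3)$. Therefore

$$
\sum_{e\text{ heavy and bad}}w_e\le\exp(3)\,K\,\frac{2\eta}{\tau}\,\Psi(f). \tag{3}
$$

*The averaging step.* Violations are affine in the potential, and $\tau\ell_e(f')\le\tau\alpha=\theta$. There are three cases.

- A pair that is not heavy has new violation at most $4\theta$, and hence new weight at most $55$.
- A heavy pair that is not bad has $\ell_e(f')-\ell_e(f)\le-\theta$. Its weight is multiplied by at most $\exp(-\tau)\le1-\tau/2$.
- A heavy bad pair has its weight multiplied by at most $\exp(1)$. By (3), the total new weight of these pairs is at most $110K\eta\Psi(f)/\tau=\tau\Psi(f)/4$.

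Adding the three contributions proves the lemma. ∎

### A.4. Proof of Proposition 4.4

Every iterate is admissible. Initially, $\Psi(f)\le N^2\exp(1/\tau)$. After $R=4/\tau^2$ rounds, Lemma 4.3 gives

$$
\Psi(f)\le N^2+220N^2/\tau\le221N^2/\tau.
$$

By the choice of $\theta$, all violations are at most $\varepsilon/2$. Since $r(e)<2C_e$, every positive-cost pair satisfies

$$
f_i-f_j\le(1+\varepsilon)C_{ij}.
$$

Admissibility gives the same inequality for zero-cost pairs. Thus $f/(1+\varepsilon)$ is feasible.

Let $V$ be the least flow cost found. Replacing hub routes by direct pairs does not increase cost, so $\langle C,P\rangle\le V$. By strong duality, each potential returned by the flow solver has value at least $V$. The final $f$ is a convex combination of these potentials. Consequently,

$$
\langle C,P\rangle\le V\le\operatorname{Val}(f)
=(1+\varepsilon)\operatorname{Val}\big(f/(1+\varepsilon)\big).\qquad\blacksquare
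$$

### A.5. Proof of Theorem 3.2(b)

Given $X,Y\subseteq G$, take $S$ and $T$ to be disjoint copies of $G$. Set $C_{gh}=1$ if $g^{-1}h\in Y$, and $C_{gh}=2$ otherwise. This cost satisfies Assumption 3.1. Indeed, $C^{1/z}$ extends to an invariant metric by putting distinct points of the same copy at distance one.

We describe a recursive procedure that reports $B\cap AY$, starting with $A=X$ and $B=G$. If either set is empty, stop. Otherwise, compute an $\varepsilon$-solution $(P,f)$ for the uniform measures on $A$ and $B$. Let $w$ be the mass that $P$ places on pairs of cost one.

*Case 1: $w\ge\varepsilon$.* At least $\varepsilon|B|$ targets receive mass along such pairs. They all belong to $AY$. Report them, remove them from $B$, and repeat. This can occur consecutively only $O(\varepsilon^{-1}\log(2|G|))$ times.

*Case 2: $w<\varepsilon$.* The plan costs more than $2-\varepsilon$, so $\operatorname{Val}(f)\ge2-3\varepsilon$. Put $f^*=\max_{i\in A}f_i$ and define

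$$
x_i=f^*-f_i\quad(i\in A),\qquad
y_j=f_j+2-f^*\quad(j\in B).
$$

These numbers are nonnegative, the latter by dual feasibility. Their averages sum to $2-\operatorname{Val}(f)\le3\varepsilon$. Hence the sets

$$
A'=\{i:x_i\ge1/2\},\qquad B'=\{j:y_j\ge1/2\}
$$

satisfy $|A'|\le6\varepsilon|A|$ and $|B'|\le6\varepsilon|B|$.

Every cost-one pair in $A\times B$ has $x_i+y_j=2-(f_i-f_j)\ge1$, so it meets $A'$ or $B'$. Recursing on $(A',B)$ and $(A,B')$ therefore reports all remaining elements of $B\cap AY$.

Each recursive step multiplies $|A||B|$ by at most $6\varepsilon$. Calls with both sets nonempty thus have depth at most $2\log_2|G|/\log_2(1/(6\varepsilon))$. There are at most $2|G|^{2/\log_2(1/(6\varepsilon))}$ such calls. Multiplying by the bound in Case 1 proves the claim. ∎

### A.6. Proof of Corollary 3.3

By Theorem 3.2(a), it suffices to implement neighborhood queries.

*An abelian subgroup $H$ of index $k$.* Split $X$ into left cosets and $Y$ into right cosets. Write $X=\bigcup_u g_uX_u$ and $Y=\bigcup_vY_vh_v$, with $X_u,Y_v\subseteq H$. Then

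$$
XY=\bigcup_{u,v}g_u(X_uY_v)h_v.
$$

The abelian fast Fourier transform computes each of these $k^2$ products in time nearly linear in $|H|$. The total is nearly linear in $k|G|$.

*Many orbits.* Let $\Gamma_{ab}(s)$ indicate whether the corresponding orbital belongs to the relation. A target $(h,b)$ is adjacent to $A\subseteq S$ exactly when

$$
\sum_{a,s}\Gamma_{ab}(s)\,\mathbf 1_A(hs^{-1},a)>0.
$$

These sums form the product of an $n\times m|G|$ matrix and an $m|G|\times|G|$ matrix. Split the first into square blocks of side $\min(m,n)$ and apply (F3). The time is $mn|G|N^{o(1)}$. Queries from $T$ are symmetric.

*Arbitrary groups.* Use (F4) to convolve the indicators of $X$ and $Y$. If the irreducible representations have dimensions $d_\pi$, then $\sum_\pi d_\pi^2=|G|$. Multiplication in the Fourier domain therefore costs

$$
O\Big(\sum_\pi d_\pi^{\omega+2\delta}\Big)=O(|G|^{\omega/2+\delta}).
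$$

The support of the convolution is $XY$. ∎

### A.7. Proof of Proposition 4.5

Fix a source $s_0$ and a target $t_0$. Draw and sort uniformly random rows. A row has the same multiset as row $s_0$ exactly when its index is $gs_0$ for some $g\in G$. This occurs with probability $1/m$, and conditional on it, $g$ is uniform.

Since $C_{gs_0,gt}=C_{s_0,t}$ and there are no ties, the two rows determine the action of $g$ on $T$. Comparing columns $t_0$ and $gt_0$ then determines its action on $S$.

Collect a sufficiently large multiple of $\log N$ such elements. With high probability, this reads $O(m\log N)$ rows and $O(\log N)$ columns. By the Alon–Roichman theorem, with the tail bound of Landau & Russell (2004), these elements generate a Cayley graph of diameter $O(\log N)$ with high probability.

Breadth-first search from $s_0$ assigns each group element a word of that length, which supports group operations in polylogarithmic time. Applying the same search tree to one representative of each orbit gives the coordinates. Finally, read one row per source orbit to obtain the cost table. ∎

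### A.8. Proofs of Proposition 5.1 and Corollary 5.2

*Proposition 5.1.* Take uniform measures and $C\equiv2$. In any $1/10$-solution, the nonnegative slacks $2-(f_i-f_j)$ have mean at most $1/5$. The potential can remain feasible after one orbital's cost is lowered to one only if that orbital has mean slack at least one. This holds for at most a fifth of the orbitals.

Suppose an algorithm reads at most $mn|G|/10$ entries. Lower the cost of a uniformly random orbital, and use the same random choices on both instances. Conditional on success for $C\equiv2$, with probability at least $7/10$ the algorithm misses the change and returns an infeasible potential. Its failure probability on some modified instance is therefore at least $(2/3)(7/10)>1/3$. ∎

*Corollary 5.2.* We use the embedding of Cohn & Umans. Take the subgroups in (F5), and index Boolean matrices $U,V$ by $H_1\times H_2$ and $H_2\times H_3$. Put

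$$
X=\{h_1^{-1}h_2:U_{h_1h_2}=1\},\qquad
Y=\{h_2^{-1}h_3:V_{h_2h_3}=1\}.
$$

An equality $h_1^{-1}h_3=(a^{-1}b)(b'^{-1}c)$, with $a\in H_1$, $b,b'\in H_2$ and $c\in H_3$, gives

$$
(h_1a^{-1})(bb'^{-1})(ch_3^{-1})=1.
$$

By (F5), $a=h_1$, $b=b'$ and $c=h_3$. Thus $h_1^{-1}h_3\in XY$ exactly when the $(h_1,h_3)$ entry of the Boolean product $UV$ is one.

Successive subgroup orders in (F5) differ by a subpolynomial factor. After padding, $s\times s$ matrices therefore require only $|G|=s^{2+o(1)}$. Theorem 3.2(b), with a sufficiently small constant $\varepsilon$, completes the proof. ∎
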